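# Exact Block Solutions Do Not Accelerate Weakly-Convex Strongly-Concave Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted stochastic gradient descent ascent finds a nearly $\epsilon$-stationary point of a Lipschitz weakly-convex strongly-concave (WCSC) problem in $\widetilde O(1/\epsilon^4)$ iterations, without the exact dual maximization used by earlier methods. Two questions remain: (i) whether exact optimization over each block of variables can improve this rate; (ii) whether it can at least do so for bilinear coupling. We answer both negatively for dimension-free rates over general convex sets. Our oracle reveals the entire functions $f(\cdot,y)$ and $f(x,\cdot)$, so it even allows *global* minimization over the non-convex block. We prove that every randomized algorithm needs $\Omega(1/\epsilon^4)$ rounds, for any prescribed number of parallel queries per round. The hard instances are *quadratic* functions on known polytopes. Their dimension is exponentially large, and their coupling matrix has norm of order $1/\epsilon^2$. An upper bound matches the dependence on all problem parameters unless the primal Lipschitz constant is small. The construction also shows that, on polytopes, exact block solutions do not remove the factor $\sqrt\kappa$ from the complexity of smooth problems with condition number $\kappa$.

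## 1 Introduction

We study **lower bounds** for the saddle-point problem

$$\min_{x\in X}\max_{y\in Y} f(x,y),\tag{1}$$

where $X,Y$ are compact convex sets and $f$ is Lipschitz continuous.

In applications such as distributionally robust learning and AUC maximization, one block of (1) is easy to optimize when the other is fixed. Rafique et al. [14] and Yan et al. [19] exploit this for objectives of the form $g(x)+y^\top c(x)-r(y)$, by maximizing exactly over $y$ at each restart. Lin et al. [10] rely instead on smoothness and large mini-batches. Yan, Xu, Lin, Liu and Yang [18] showed that these devices are unnecessary. By restarting from averaged iterates, they obtain complexity $\widetilde O(1/\epsilon^4)$ for WCSC problems and $\widetilde O(1/\epsilon)$ for strongly-convex strongly-concave (SCSC) problems. It is natural to ask whether exact block solutions, parallel queries and special structure would give better rates when they are available.

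Table 1: Dimension-free complexity of near stationarity (WCSC) and of the duality gap (SCSC). Our lower bounds count parallel rounds.

| Setting | Works | Oracle | Instances | Complexity |
|---|---|---|---|---|
| Lipschitz WCSC | [18] | Stochastic subgradient | General | $\widetilde O(1/\epsilon^4)$ |
| | [9] | Exact subdifferential | No dual variable | $\Omega(1/\epsilon^4)$ |
| | This paper | Both blocks in full | Quadratic, on polytopes | $\Theta(1/\epsilon^4)$ |
| Smooth WCSC | [8, 17, 21] | Exact gradient | Non-quadratic | $\Omega(\sqrt\kappa/\epsilon^2)$ |
| | This paper | Both blocks in full | Quadratic, on polytopes | $\Omega(\sqrt\kappa/\epsilon^2)$ |
| Lipschitz SCSC | [18] | Stochastic subgradient | General | $\widetilde O(1/\epsilon)$ |
| | This paper | Both blocks in full | Quadratic, on polytopes | $\Theta(1/\epsilon)$ |

Existing lower bounds do not settle this question. Arjevani et al. [1] prove $\Omega(1/\epsilon^4)$ for noisy gradients. Li and Pan [9], the closest work to ours, prove $\Omega(1/\epsilon^4)$ for Lipschitz weakly convex functions with an exact first-order oracle and randomized algorithms. Both use minimization problems, which a single exact minimization over $x$ solves. For smooth min-max problems, $\Omega(\sqrt\kappa/\epsilon^2)$ gradient evaluations are necessary [8, 21], also for randomized methods [17]. In [8, 21], the factor $\sqrt\kappa$ comes from chains inside the dual variable, which an exact maximization crosses in one step.

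**In this paper**, we show that the interaction between the blocks alone forces the rate $1/\epsilon^4$. Our instances have the form

$$f(x,y)=-\frac\rho2\|x\|^2+y^\top(Bx+b)-\frac\lambda2\|y\|^2,\tag{2}$$

where only $B$ and $b$ are unknown. After $o(1/\epsilon^4)$ rounds, the output is likely to be far from every $\epsilon$-stationary point, by a distance that does not shrink with $\epsilon$. Thus the exponent in [18] is optimal even without noise, with bilinear coupling, and with unlimited computation inside each block. The result also limits the number of exchanges between two agents who hold $x$ and $y$, a model studied for smooth problems in [11].

When $f$ is convex in $x$, lower bounds for bilinear coupling are known in terms of $\|B\|$ [13, 20], and for games over a simplex [6]. Under a gradient bound, however, bilinear SCSC problems on Euclidean balls can be solved in $O(1/\sqrt\epsilon)$ steps [12]. The obstacle to a stronger lower bound is that a large matrix $B$ creates large gradients on a ball. **To overcome this**, we construct a polytope on which exponentially many large coupling matrices all have small gradients, so the feasible set does not reveal which matrix is present. As a by-product, we obtain the tight rate $1/\epsilon$ for bilinear SCSC problems over general sets. Table 1 compares these results.

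## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $\Pi_X$ be the projection onto $X$, and let $\mathcal B(x,r)$ be a Euclidean ball. Set $\psi(x)=\max_{y\in Y}f(x,y)$ on $X$ and $\psi=+\infty$ elsewhere. Its Fréchet subdifferential is $\partial\psi$. The duality gap is $\mathrm{Gap}(x,y)=\psi(x)-\min_{x'\in X}f(x',y)$. The letter $c$ denotes a sufficiently small positive absolute constant.

**Definition 1.** *A point $z$ is $\epsilon$-stationary if $\mathrm{dist}(0,\partial\psi(z))\le\epsilon$. A point is nearly $\epsilon$-stationary if it lies within distance $\epsilon/\rho$ of such a $z$, where $\rho$ is the weak convexity parameter below.*

**Definition 2.** *Given $(x,y)\in X\times Y$, the block oracle returns the functions $f(\cdot,y)$ and $f(x,\cdot)$. An $(R,Q)$-algorithm is a measurable, possibly randomized procedure that knows $X$, $Y$ and the problem parameters. It makes $R$ adaptive rounds of at most $Q$ queries each, and outputs $(\hat x,\hat y)\in X\times Y$.*

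One query supplies exact partial subgradients, partial proximal steps and global best responses for both players.

**Assumption 1.** *The functions $f(\cdot,y)$ are $M_1$-Lipschitz on $X$, and the functions $f(x,\cdot)$ are $M_2$-Lipschitz on $Y$. A feasible point with $\mathrm{Gap}(x_0,y_0)\le\epsilon_0$ is given.*

**Assumption 2 (WCSC).** *The functions $f(\cdot,y)+\frac\rho2\|\cdot\|^2$ are convex, and the functions $f(x,\cdot)$ are $\lambda$-strongly concave.*

**Assumption 3 (SCSC).** *The functions $f(\cdot,y)$ are $\mu$-strongly convex, and the functions $f(x,\cdot)$ are $\lambda$-strongly concave.*

In the instances of Theorems 1 and 3, the partial gradients themselves have norms at most $M_1$ and $M_2$ on $X\times Y$. These instances therefore satisfy the assumptions of [18] with zero noise. For WCSC problems, put

$$V=\min\Big\{\frac{M_1^2}\rho,\frac{M_2^2}\lambda\Big\},\qquad \Delta_-=\min\{\epsilon_0,V\},\qquad \Delta_+=\min\Big\{\epsilon_0,\frac{M_2^2}\lambda\Big\}.$$

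## 3 Complexity of Exact Block Methods for Min-Max Problems

We first describe the instance in Lemmas 1 and 2, and bound what an algorithm can learn about it in Lemma 3. We then treat the WCSC and SCSC settings. All proofs are in the Appendix.

**The Hard Instance.** Fix even integers $N\ge512$ and $T\ge2N$, and an integer $Q\ge1$. Put

$$\Gamma=10^5QT^52^T,\qquad L=10^5T^2\Gamma^T,\qquad n=L(2^T-1).$$

Index the coordinates of $\mathbb R^{2^T-1}$ by sign strings of length $0,\dots,T-1$, which are the nodes of a binary tree. For $s\in\{\pm1\}^T$, let $v_j(s)=s_j\,e_{(s_1,\dots,s_{j-1})}$. Define

$$K_0=\mathrm{conv}\Big\{\sum_{j=1}^k v_j(s):\ 0\le k\le T,\ s\in\{\pm1\}^T\Big\},\qquad K=L^{-1/2}K_0^L\subset\mathbb R^n,$$

where $K_0^L$ is the Cartesian power. The set $K_0$ is a signed relative of the sequence-form polytope of game theory [16].

The hidden parameter is a matrix $S\in\{\pm1\}^{L\times T}$ with rows $s^1,\dots,s^L$. It determines the orthonormal vectors

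$$u_j=L^{-1/2}\big(v_j(s^1),\dots,v_j(s^L)\big),\qquad j=1,\dots,T.$$

Let $U=[u_1,\dots,u_T]$, $u_{T+1}=0$ and $x^\perp=x-UU^\top x$. Call $m\in\mathbb R^T$ a *profile* if $1\ge m_1\ge\dots\ge m_T\ge0$, and set $m_j=1$ for $j\le0$. Although $K$ does not depend on $S$, each of its points is close to a profile in the hidden coordinates.

**Lemma 1.** *For every $S$, the following hold.*

*(i) $Um\in K$ for every profile $m$.*

*(ii) For every $x\in K$, we can write $U^\top x=m-\nu$, where $m$ is a profile and $0\le\nu_j\le m_{j-1}-m_j$. In particular, $\sum_j\nu_j\le1$.*

*(iii) For every $x\in K$, we have $\|x\|\le\sqrt T$ and $x^\perp\in2(K-K)$.*

Along the hidden vectors we place the classical difference matrix, as in [13, 20]:

$$A=2(I-UU^\top)+N\sum_{j=1}^T(u_{j+1}-u_j)u_j^\top.$$

Call a matrix $\Xi$ *admissible* if $\|\Xi\|\le1/(10T)$. For $\theta\in\{-1,1\}$, the instance is

$$F_\theta(x,y)=\frac\theta2\|x\|^2+\big\langle y,(A+\Xi)x+Nu_1\big\rangle-\frac12\|y\|^2,\qquad x\in K,\quad y\in5(K-K).\tag{3}$$

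Its primal function on $K$ is $\psi(x)=\frac\theta2\|x\|^2+H(x)$, where

$$H(x)=\max_{y\in5(K-K)}\Big\{\big\langle y,(A+\Xi)x+Nu_1\big\rangle-\frac12\|y\|^2\Big\}$$

is convex.

**Lemma 2.** *Let $\Xi$ be admissible.*

*(i) We have $\|A+\Xi\|\le3N$. If $T\le N^2$, both partial gradients of $F_\theta$ have norm at most $52N$ on the feasible set.*

*(ii) We have $\mathrm{Gap}(0,0)\le6T$ for $\theta=-1$, and $\mathrm{Gap}(0,0)\le10N$ for $\theta=1$.*

*(iii) Every profile $m$ satisfies*

$$H(Um)\le\frac{N^2}2\sum_{j=1}^T(m_{j-1}-m_j)^2+1.\tag{4}$$

*(iv) Let $x\in K$, $\alpha=U^\top x$ and $\alpha_0=1$. For $0\le i<k\le T$ and $t\in[0,1]$,*

$$H(x)\ge tN(\alpha_i-\alpha_k)-\frac{t^2(k-i)}2+2\|x^\perp\|^2-1.\tag{5}$$

**Lemma 3.** *Fix $\theta$ and an $(R,Q)$-algorithm with $R\le T-2$. There are $S$ and an admissible $\Xi$ such that, with probability at least $9/10$, the output on (3) satisfies*

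$$\Big(\sum_{j>R+1}\langle u_j,\hat x\rangle^2\Big)^{1/2}\le\frac1{24}.$$

*Remark.* On a ball containing $K$, the gradients would have order $N\sqrt T$. The polytope reduces this to order $N$, but it is not rotation invariant, so we cannot hide the $u_j$ by the usual adversarial rotation. The matrix $\Xi$ hides them instead. It is drawn once and is part of the objective, so all oracle answers are exact. Masking a low-rank matrix by a Gaussian one, and showing that information grows only geometrically, is an idea of Simchowitz, El Alaoui and Recht [15].

**WCSC Problems.** Take $\theta=-1$. The main step is to exclude approximate stationary points everywhere in $K$, including its boundary, until the hidden path has been followed to its end.

**Lemma 4.** *Let $\theta=-1$ and let $\Xi$ be admissible. If $\mathrm{dist}(0,\partial\psi(z))\le\sqrt N/260$, then*

$$\Big(\sum_{j>T/2}\langle u_j,z\rangle^2\Big)^{1/2}>\frac{\sqrt T}8+\frac1{24}.$$

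*Remark.* An unfinished profile has a front where it falls from $1$ towards $0$. If the front is narrow, widening it decreases $H$. If it is wide, advancing it decreases $-\frac12\|x\|^2$. Our proof uses one feasible direction that does both. A transition region of this kind also underlies the smooth lower bounds of Carmon et al. [2], who use a non-quadratic potential. Here the constraints supply the nonlinearity.

**Theorem 1.** *Let $\rho,\lambda,M_1,M_2,\epsilon_0>0$, $Q\ge1$ and $0<\epsilon^2\le c\rho\Delta_-$. There are polytopes $X,Y$ with the following property. For every $(R,Q)$-algorithm with*

$$R\le c\,\frac{\rho^2\Delta_-V}{\epsilon^4},$$

*there is a function (2) satisfying Assumptions 1 and 2 on which, with probability at least $9/10$, the output $\hat x$ is farther than $\frac1{1200}\sqrt{\Delta_-/\rho}$ from every $\epsilon$-stationary point. In that event, $\hat x$ is not nearly $\epsilon$-stationary.*

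The distance is independent of $\epsilon$, so the constant chosen in Definition 1 does not matter as $\epsilon\to0$. For fixed problem parameters, the instance has $\log n=O(\epsilon^{-8}+\epsilon^{-4}\log Q)$ and $\|B\|=O(\epsilon^{-2})$. If we bound $\|B\|$ in place of the gradients, we obtain the following result for smooth problems.

**Corollary 1.** *Let $\kappa=\ell/\lambda\ge1/c$, $Q\ge1$ and $0<\epsilon^2\le c\ell\epsilon_0$. There are polytopes $X,Y$ such that every $(R,Q)$-algorithm with $R\le c\sqrt\kappa\,\ell\epsilon_0/\epsilon^2$ fails, with probability at least $9/10$, to find a nearly $\epsilon$-stationary point of some function (2) with $\rho=\ell$, $\|B\|\le\ell$ and $\mathrm{Gap}(0,0)\le\epsilon_0$.*

We next show that Theorem 1 is sharp. Algorithm 1 combines known tools: the proximally guided scheme [4, 14], a no-regret player facing best responses [5], and the averaging weights of [7]. Lemma 5 provides its inner loop.

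**Algorithm 1** Restarted Exact Block Method for WCSC

1. Set $\delta=\epsilon^2/(16\rho)$. If $\epsilon_0\le M_2^2/\lambda$, let $x_1=x_0$. Otherwise choose $x_1\in\arg\min_X f(\cdot,y_0)$.
2. For $k=1,2,\dots$, repeat Lines 3 and 4.
3. Apply Lemma 5 to $f(x,y)+\rho\|x-x_k\|^2$ on $(X\cap\mathcal B(x_k,M_1/\rho))\times Y$, with target gap $\delta$. Call the primal output $x_{k+1}$.
4. If $\psi(x_k)-\psi(x_{k+1})\le\delta$, return $x_k$.

**Lemma 5.** *Under Assumption 3 and the Lipschitz bounds of Assumption 1, a deterministic method reaches duality gap $\delta$ with $O(1+\min\{M_1^2/\mu,M_2^2/\lambda\}/\delta)$ block queries.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 returns a nearly $\epsilon$-stationary point after $O\big((1+\rho\Delta_+/\epsilon^2)(1+\rho V/\epsilon^2)\big)$ block queries.*

If $M_1^2/\rho\ge\Delta_+$, then $\Delta_-=\Delta_+$, and Theorems 1 and 2 match.

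**Corollary 2.** *Suppose $M_1^2/\rho\ge\Delta_+$ and $\epsilon^2\le c\rho\Delta_+$. For every $Q$, the dimension-free number of rounds needed to find a nearly $\epsilon$-stationary point with probability $1/2$, under Assumptions 1 and 2, is*

$$\Theta\left(\frac{\rho^2}{\epsilon^4}\,\min\Big\{\epsilon_0,\frac{M_2^2}\lambda\Big\}\,\min\Big\{\frac{M_1^2}\rho,\frac{M_2^2}\lambda\Big\}\right).$$

*Remark.* The bound of [18] is $\widetilde O\big(\rho^2(\epsilon_0+M_1^2/\rho+M_2^2/\lambda)^2/\epsilon^4\big)$. Block solutions can thus replace large parameters by small ones. When the three summands are comparable, they save at most logarithmic factors over one stochastic subgradient per round. When $M_1^2/\rho<\Delta_+$, our two bounds have the same exponent but differ by the factor $\rho\Delta_+/M_1^2$. We do not close this gap.

**SCSC Problems.** Changing the sign of $\theta$ gives the corresponding statement for the duality gap.

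**Theorem 3.** *Let $V'=\min\{M_1^2/\mu,M_2^2/\lambda\}$ and $0<\epsilon\le c\min\{\epsilon_0,V'\}$. For every $Q$, the dimension-free number of rounds needed to reach duality gap $\epsilon$ with probability $1/2$, under Assumptions 1 and 3, is $\Theta(V'/\epsilon)$. The lower bound holds already for the primal gap of functions (2) on polytopes, with $-\rho$ replaced by $\mu$.*

## Appendix

### A Proof of Lemma 1

(i) The partial sums $u_1+\dots+u_k$, $0\le k\le T$, belong to $K$. The vector $Um$ is a convex combination of them.

(ii) The conditions on $(m,\nu)$ are linear inequalities, so the vectors $m-\nu$ form a convex set. Write $x=L^{-1/2}(x^1,\dots,x^L)$ with $x^a\in K_0$. Then $U^\top x$ is the average over $a$ of the vectors $(\langle v_j(s^a),x^a\rangle)_j$. It therefore suffices to consider

$$\Big(\Big\langle v_j(s),\sum_{i\le k}v_i(s')\Big\rangle\Big)_{j=1}^T.$$

If $s$ and $s'$ agree in their first $k$ places, this vector consists of $k$ ones followed by zeros, and we take $\nu=0$. Otherwise, let $p\le k$ be the first place where they differ. The vector then consists of $p-1$ ones, one entry $-1$, and zeros. Take $m$ to be $p-1$ ones followed by zeros, and $\nu=e_p$.

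(iii) Each generator of $K_0$ is a sum of at most $T$ orthonormal vectors, which gives the norm bound. By (i), the convex set $K-K$ contains $0$ and every $u_j$. Hence it contains $U\nu$, and

$$x^\perp=(x-Um)+U\nu\in2(K-K).\qquad\square$$

### B Proof of Lemma 2

Let $x$ and $y$ be feasible. Put $\alpha=U^\top x$ and $\beta=U^\top y$, with $\alpha_0=1$ and $\alpha_{T+1}=\beta_{T+1}=0$. Then

$$Ax+Nu_1=2x^\perp+N\sum_{j=1}^T(\alpha_{j-1}-\alpha_j)u_j,\qquad A^\top y=2y^\perp+N\sum_{j=1}^T(\beta_{j+1}-\beta_j)u_j.\tag{6}$$

Lemma 1(ii) gives $|\alpha_j|\le1$ and

$$\sum_{j=1}^{T+1}|\alpha_{j-1}-\alpha_j|\le1+2\sum_j\nu_j\le3.$$

Since $y\in5(K-K)$, it follows that $|\beta_j|\le10$ and $\sum_{j=1}^T|\beta_{j+1}-\beta_j|\le30$. Also $\|y\|\le10\sqrt T$, so $|\langle y,\Xi x\rangle|\le1$.

(i) The matrix $A$ preserves the range of $U$ and has norm at most $2N$ there. It equals $2I$ on the orthogonal complement. Hence $\|A+\Xi\|\le3N$. By (6),

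$$\|\nabla_xF_\theta\|\le21\sqrt T+30N+1,\qquad \|\nabla_yF_\theta\|\le12\sqrt T+3N+1.$$

Both are at most $52N$ when $T\le N^2$.

(ii) We have $F_\theta(0,y)\le N\beta_1\le10N$. Moreover, $F_{-1}(x,0)\ge-T/2$ and $F_1(x,0)\ge0$. Now use $T\ge2N$.

(iii) Remove $\Xi$ at a cost of at most $1$, maximize over all $y\in\mathbb R^n$, and apply (6).

(iv) By Lemma 1, the point $y=t(u_{i+1}+\dots+u_k)+2x^\perp$ lies in $5(K-K)$. It satisfies

$$\langle y,Ax+Nu_1\rangle=tN(\alpha_i-\alpha_k)+4\|x^\perp\|^2,\qquad \|y\|^2=t^2(k-i)+4\|x^\perp\|^2.$$

Substituting it into the definition of $H$ gives (5). $\square$

### C Proof of Lemma 3

Draw $S$ uniformly. Independently, let $\Xi=\sigma G$, where $G$ has independent standard Gaussian entries and $\sigma=1/(30T\sqrt n)$. We use the bound $\Pr(\|G\|>2\sqrt n+r)\le e^{-r^2/2}$ from [3]. It shows that $\Xi$ is admissible except with probability $e^{-n/2}$.

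If necessary, extend the algorithm arbitrarily to inadmissible instances, keeping its query budget and a feasible output. Fix its random seed. Write $S_{\le t}$ for the first $t$ columns of $S$, which determine $u_1,\dots,u_t$.

*Step 1: the observations.* Put $\tilde A=A+\Xi$, and give the algorithm $u_1$ in advance. The answer to a query $(x,y)$ is then determined by $\tilde Ax$ and $\tilde A^\top y$. We may therefore let the algorithm submit $2Q$ vectors $q$ per round and receive both $\tilde Aq$ and $\tilde A^\top q$ for each.

Let $P_t$ be the orthogonal projector onto the span of the vectors submitted in rounds $1,\dots,t$, with $P_0=0$. Put $P_t^\perp=I-P_t$ and $\Lambda_t=P_t-P_{t-1}$. The projector $\Lambda_t$ has rank at most $2Q$. For a matrix $D$, define

$$\mathcal P_t(D)=P_{t-1}^\perp DP_{t-1}^\perp-P_t^\perp DP_t^\perp=\Lambda_tDP_{t-1}^\perp+P_t^\perp D\Lambda_t.$$

The maps $\mathcal P_t$ are mutually orthogonal projectors for the Frobenius inner product. The two terms on the right are orthogonal, so

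$$\|\mathcal P_t(D)\|_F^2\le\|\Lambda_tD\|_F^2+\|D\Lambda_t\|_F^2.\tag{7}$$

Let $Z_t=(u_1,\mathcal P_1(\tilde A),\dots,\mathcal P_t(\tilde A))$. It determines $\tilde A-P_t^\perp\tilde AP_t^\perp$, and hence all answers through round $t$. In particular, $\mathcal P_t$ is a function of $Z_{t-1}$.

Orthogonal components of a standard Gaussian vector are independent. By induction, conditionally on $(S,Z_{t-1})$, the unobserved part $P_{t-1}^\perp GP_{t-1}^\perp$ is standard Gaussian on its subspace. Therefore $\mathcal P_t(\tilde A)$ is conditionally Gaussian on the range of $\mathcal P_t$, with mean $\mathcal P_t(A)$ and covariance $\sigma^2I$.

*Step 2: information controls inner products.* Define the conditional mutual information

$$J_t=I(S;Z_t\mid S_{\le t+1}),\qquad\text{so that } J_0=0.$$

We claim that, for every function $q=q(Z_t)$ with $\|q\|\le1$ and every $j>t+1$,

$$\mathrm E\langle u_j,q\rangle^2\le\frac{4(J_t+1)}L.\tag{8}$$

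First let $q$ be a fixed vector. Conditionally on $S_{\le j-1}$, the variable $\xi=\sqrt L\langle u_j,q\rangle$ is a linear combination of independent signs, with squared coefficients summing to at most $1$. If $\gamma$ is an independent standard Gaussian, then under this conditioning

$$\mathrm Ee^{\xi^2/4}=\mathrm Ee^{\gamma\xi/\sqrt2}\le\mathrm Ee^{\gamma^2/4}=\sqrt2.$$

The Donsker–Varadhan inequality states that $\mathrm E_{\mathbb P}\phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathrm E_{\mathbb Q}e^\phi$. Apply it conditionally on $S_{\le t+1}$, with $\mathbb P$ the joint law of $(S,Z_t)$, $\mathbb Q$ the product of its marginals, and $\phi=L\langle u_j,q(Z_t)\rangle^2/4$. Averaging gives $\mathrm E\phi\le J_t+\log\sqrt2$, which proves (8).

*Step 3: information grows geometrically.* Let $1\le t\le R$. The chain rule gives $I(S;Z_{t-1}\mid S_{\le t+1})\le J_{t-1}$, and hence

$$J_t\le J_{t-1}+I(S;Z_t\mid Z_{t-1},S_{\le t+1}).\tag{9}$$

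Write $A=2I+UCU^\top$, where $C$ has diagonal entries $-(N+2)$, subdiagonal entries $N$, and no other nonzero entries. Define $A_t$ by keeping only the entries of $C$ whose two indices are at most $t+1$. Then $A_t$ is a function of $S_{\le t+1}$.

Every discarded entry has both indices greater than $t$. The discarded matrix has norm at most $2N+2\le3N$. By (7),

$$\|\mathcal P_t(A-A_t)\|_F^2\le18N^2\sum_{j>t}\|\Lambda_tu_j\|^2.$$

Apply (8), at time $t-1$, to an orthonormal basis of the range of $\Lambda_t$. This yields

$$\mathrm E\|\mathcal P_t(A-A_t)\|_F^2\le\frac{144N^2TQ\,(J_{t-1}+1)}L.$$

The last term in (9) is at most the expected KL divergence from the conditional law of $\mathcal P_t(\tilde A)$, given $(S,Z_{t-1})$, to any law that depends only on $(Z_{t-1},S_{\le t+1})$. Choose the Gaussian law with mean $\mathcal P_t(A_t)$ and the same covariance. The divergence is $\|\mathcal P_t(A-A_t)\|_F^2/(2\sigma^2)$. Since $1/(\sigma^2L)\le900T^22^T$, we get

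$$J_t+1\le(1+64800N^2T^32^TQ)(J_{t-1}+1)\le\Gamma(J_{t-1}+1).$$

Thus $J_R+1\le\Gamma^T$.

*Step 4: the output.* Apply (8) to $q=\hat x/\sqrt T$. Then

$$\mathrm E\sum_{j>R+1}\langle u_j,\hat x\rangle^2\le\frac{4T^2\Gamma^T}L=4\cdot10^{-5}.$$

By Markov's inequality, the sum exceeds $1/24^2$ with probability at most $0.024$. This holds for every seed. So, jointly over $S$, $\Xi$ and the seed, admissibility and the desired bound hold together with probability at least $0.976-e^{-n/2}>0.9$. Fubini's theorem gives a fixed pair $(S,\Xi)$ as required. $\square$

### D Proof of Lemma 4

Write $\alpha=U^\top z=m-\nu$ as in Lemma 1. If $m_T>1/4$, then $\|\nu\|\le1$ and $T\ge1024$ give

$$\Big(\sum_{j>T/2}\alpha_j^2\Big)^{1/2}>\sqrt{T/32}-1\ge\frac{\sqrt T}8+\frac1{24}.$$

It remains to prove that, if $m_T\le1/4$, every $g\in\partial\psi(z)$ has $\|g\|>\sqrt N/260$.

The function $\psi+\frac12\|\cdot\|^2$ is convex and equals $H$ on $K$. Therefore, for any $z'\in K$ and $d=z'-z$,

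$$\langle g,d\rangle\le H(z')-H(z)-\langle z,d\rangle.\tag{10}$$

Put $h_j=\min\{m_j,1-m_j\}$ for $1\le j\le T$. The quantity $\|h\|^2$ measures the width of the front.

*Step 1: a lower bound on $H(z)$.* Let $i\ge0$ be the last index with $m_i\ge3/4$, and let $k\le T$ be the first with $m_k\le1/4$. Then $\alpha_i\ge2m_i-1\ge1/2$ and $\alpha_k\le1/4$. For $i<j<k$ we have $h_j>1/4$, so $k-i\le16\|h\|^2+1$. Taking $t=1/4$ in (5),

$$H(z)\ge\frac N{16}-\frac{\|h\|^2}2+2\|z^\perp\|^2-\frac{33}{32}.\tag{11}$$

*Step 2: the comparison point.* Let $W=64N$ and define

$$m'_j=\min\Big\{1,\ \frac2W\sum_{r=0}^{W-1}m_{j-r}\Big\},\qquad z'=Um'.$$

The formula gives $m'_0=1$, and $m'$ is a profile, so $z'\in K$. The differences $m'_{j-1}-m'_j$ lie in $[0,2/W]$ and sum to at most $1$. By (4),

$$H(z')\le\frac{N^2}W+1=\frac N{64}+1.\tag{12}$$

*Step 3: the displacement.* Put $w=m'-m$. Since $m'_j\ge\min\{1,2m_j\}$, we have $h_j\le w_j\le1$. Hence $\langle m,w\rangle\ge\|h\|^2$.

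Let $p\ge0$ be the last index with $m_p\ge1/2$. We bound $w_j$ in three ranges:

- For $j\le p$, we have $m'_j=1$, so $w_j=h_j$.
- For $p<j\le p+W$, we have $w_j\le1$.
- For $j>p+W$, we have $w_j\le m'_j\le2m_{j-W}=2h_{j-W}$.

It follows that $\|w\|^2\le W+4\|h\|^2$. Now $d=U(w+\nu)-z^\perp$. Using $\langle m,\nu\rangle\ge0$, $\langle w,\nu\rangle\le1$ and $\|\nu\|\le1$, we obtain

$$\langle z,d\rangle=\langle m-\nu,w+\nu\rangle-\|z^\perp\|^2\ge\|h\|^2-2-\|z^\perp\|^2,\tag{13}$$

$$\|d\|^2\le64N+3+4\|h\|^2+\|z^\perp\|^2.\tag{14}$$

*Step 4: conclusion.* Set $\mathcal E=N/32+\|h\|^2/2+\|z^\perp\|^2$. Substituting (11)–(13) into (10), and using $N\ge512$,

$$\langle g,d\rangle\le-\frac{3N}{64}+5-\frac{\|h\|^2}2-\|z^\perp\|^2\le-\mathcal E.$$

By (14), $\|d\|^2\le2080\,\mathcal E$. The Cauchy–Schwarz inequality gives

$$\|g\|^2\ge\frac{\mathcal E}{2080}\ge\frac N{66560}>\frac N{260^2}.\qquad\square$$

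### E Proofs of Theorem 1 and Corollary 1

For $\tau>0$, define

$$f(x,y)=\tau F_{-1}\big(\sqrt{\rho/\tau}\,x,\sqrt{\lambda/\tau}\,y\big),\qquad X=\sqrt{\tau/\rho}\,K,\qquad Y=5\sqrt{\tau/\lambda}\,(K-K),\tag{15}$$

with initial point $(0,0)$. This function has the form (2), with $B=\sqrt{\rho\lambda}\,(A+\Xi)$, and satisfies Assumption 2. The rescaling multiplies gaps by $\tau$, primal subgradients by $\sqrt{\rho\tau}$, dual gradients by $\sqrt{\lambda\tau}$, and primal distances by $\sqrt{\tau/\rho}$. Block queries to $f$ and to $F_{-1}$ are equivalent.

Choose $\tau=260^2\epsilon^2/(\rho N)$, so that the threshold in Lemma 4 becomes $\epsilon$. If $R<T/2$, then $R+1\le T/2$. Lemmas 3 and 4 then give an admissible instance on which, with probability at least $9/10$,

$$\|\hat x-z\|>\frac18\sqrt{T\tau/\rho}\quad\text{for every $\epsilon$-stationary point }z.\tag{16}$$

*Theorem 1.* Let $N$ be the largest even integer not exceeding $\rho V/(52\cdot260\,\epsilon)^2$. Let $T$ be the largest even integer not exceeding $\Delta_-/(10^4\tau)$. For small $c$, the condition $\epsilon^2\le c\rho\Delta_-$ ensures $N\ge512$ and $T\ge2N$. Rounding loses at most a factor of two, so

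$$\frac V{2\cdot52^2}\le N^2\tau\le\frac V{52^2},\qquad \frac{\Delta_-}{2\cdot10^4}\le T\tau\le\frac{\Delta_-}{10^4}.$$

Since $\Delta_-\le V$, these inequalities imply $T\le N^2$. By Lemma 2, the partial gradients have norms at most $\sqrt{\rho V}\le M_1$ and $\sqrt{\lambda V}\le M_2$. The initial gap is at most $6T\tau\le\epsilon_0$. Thus Assumption 1 holds.

Finally, $T=\Theta(\rho^2\Delta_-V/\epsilon^4)$, so the hypothesis on $R$ gives $R<T/2$ for small $c$. The right side of (16) is at least $\frac1{1200}\sqrt{\Delta_-/\rho}$, which exceeds $\epsilon/\rho$ for small $c$. $\square$

*Corollary 1.* Take $\rho=\ell$. Let $N$ and $T$ be the largest even integers not exceeding $\sqrt\kappa/3$ and $\epsilon_0/(6\tau)$, respectively. For small $c$, we have $N\ge512$ and $T\ge2N$. Lemma 2 gives $\|B\|\le3N\sqrt{\ell\lambda}\le\ell$ and $\mathrm{Gap}(0,0)\le\epsilon_0$.

Lemmas 3 and 4 do not require $T\le N^2$, so (16) applies. Here $T=\Theta(\sqrt\kappa\,\ell\epsilon_0/\epsilon^2)$. The distance in (16) is at least $\frac18\sqrt{\epsilon_0/(12\ell)}$, which exceeds $\epsilon/\ell$ for small $c$. $\square$

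### F Proofs of Lemma 5 and Theorem 2

*Lemma 5.* By exchanging the players and negating $f$, we may assume $M_1^2/\mu\le M_2^2/\lambda$. Start from any $x_1\in X$. At step $t$, one query gives $y_t\in\arg\max_Y f(x_t,\cdot)$. A second gives a subgradient $g_t$ of $f(\cdot,y_t)$ at $x_t$ with $\|g_t\|\le M_1$. Such a subgradient exists because a convex Lipschitz function on $X$ has a convex extension with the same Lipschitz constant.

Set $x_{t+1}=\Pi_X\big(x_t-\frac2{\mu(t+1)}g_t\big)$. For all feasible $x,y$, the choice of $y_t$, strong convexity and nonexpansiveness of the projection give

$$\begin{aligned}f(x_t,y)-f(x,y_t)&\le f(x_t,y_t)-f(x,y_t)\\&\le\frac{M_1^2}{\mu(t+1)}+\frac{\mu(t-1)}4\|x_t-x\|^2-\frac{\mu(t+1)}4\|x_{t+1}-x\|^2.\end{aligned}$$

Multiply by $t$ and sum over $t\le k$. The distance terms telescope. By Jensen's inequality, the averages with weights proportional to $t$ have duality gap at most $2M_1^2/(\mu(k+1))$. $\square$

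*Theorem 2.* Strong concavity and the Lipschitz bound imply $\psi(x)-f(x,y_0)\le M_2^2/(2\lambda)$ for all $x\in X$. Both choices in Line 1 therefore satisfy

$$\psi(x_1)-\min\psi\le\mathrm{Gap}(x_1,y_0)\le\Delta_+.$$

Every iteration but the last decreases $\psi$ by more than $\delta$. So there are at most $1+\Delta_+/\delta$ iterations.

The objective in Line 3 is $\rho$-strongly convex and $3M_1$-Lipschitz in $x$ on its domain. Its block oracle is computable from that of $f$. By Lemma 5, each iteration uses $O(1+V/\delta)$ queries, including the evaluations of $\psi$.

Let $z_k$ minimize $\psi+\rho\|\cdot-x_k\|^2$. Since

$$\rho\|z_k-x_k\|^2\le\psi(x_k)-\psi(z_k)\le M_1\|z_k-x_k\|,$$

the ball in Line 3 contains $z_k$. Strong convexity and the accuracy of Line 3 give

$$\psi(x_k)\ge\psi(z_k)+\rho\|z_k-x_k\|^2+\frac\rho2\|z_k-x_k\|^2\ge\psi(x_{k+1})-\delta+\frac\rho2\|z_k-x_k\|^2.$$

At termination, $\|z_k-x_k\|\le2\sqrt{\delta/\rho}=\epsilon/(2\rho)$. Since $2\rho(x_k-z_k)\in\partial\psi(z_k)$, the point $z_k$ is $\epsilon$-stationary. $\square$

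### G Proof of Theorem 3

Lemma 5 gives the upper bound. For the lower bound, take $\theta=1$ and $T=2N$. Applying (4) to the profile $m_j=1-j/T$ yields

$$\min\psi\le\frac{N^2}{2T}+1+\frac T6=\frac{7N}{12}+1.$$

Suppose $R\le N/2-2$. On the instance supplied by Lemma 3, we have $\langle u_{N/2},\hat x\rangle\le1/24$ with probability at least $9/10$. In that event, (5) with $i=0$, $k=N/2$ and $t=1$ gives $\psi(\hat x)\ge17N/24-1$. Hence

$$\mathrm{Gap}(\hat x,\hat y)\ge\psi(\hat x)-\min\psi\ge\frac N8-2>\frac N{10}.$$

Let $N$ be the largest even integer not exceeding $V'/(10\cdot52^2\epsilon)$. It is at least $512$ for small $c$. Rescale $F_1$ as in (15), with $\mu$ in place of $\rho$ and $\tau=10\epsilon/N$.

Since $52^2N^2\tau\le V'$, Lemma 2 gives the required gradient bounds. The initial gap is at most $10N\tau=100\epsilon\le\epsilon_0$. After $N/2-2=\Omega(V'/\epsilon)$ rounds, the primal gap still exceeds $N\tau/10=\epsilon$ with probability at least $9/10$. $\square$
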